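# Inverse Reinforcement Learning with Few Rollouts per State

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well inverse reinforcement learning can be solved when each demonstrated state can be replayed only $K$ times per action. The SCIRL algorithm averages such rollouts and hands the result to a classifier. We show that no method fed with these averages can guarantee an error below order $K^{-1/2}$, however many states are demonstrated. We then introduce a perceptron which multiplies rollouts. Given an optimal expert and enough states, its error is of order $K^{-2}$, and it never solves the direct problem. This rate is optimal. Beyond a polynomial threshold on the number of states and on the expert's reliability, we determine the minimax error up to universal constants, including its dependence on the discount factor, the number of actions and the concentration coefficient.

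## 1 Introduction

Inverse reinforcement learning (IRL) [15] looks for a reward which explains an observed behavior. The SCIRL algorithm of Klein, Geist, Piot and Pietquin [8] needs only the expert feature expectation at $N$ demonstrated states. Its authors suggest estimating this quantity with $K$ rollouts per state and action. These two resources are not alike. New states come from watching the expert for longer, whereas rollouts require recreating the same situation again and again.

We ask to what extent many states can make up for few rollouts. Let $\gamma$ be the discount factor, $\mathcal A$ the action set, $C_f$ the concentration coefficient and $\delta$ the fraction of states where the expert errs (see Sec. 2). Write

$$L=\min\{K,\ln N\},\qquad \ell=\min\{L,\ln(1/\delta)\}.$$

Once $N$ and $1/\delta$ exceed a polynomial in the other parameters, the minimax error is, up to universal constants,

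$$\frac1{1-\gamma}\min\left\{1,\ \frac{\ln^2(C_f|\mathcal A|)}{(1-\gamma)\,\ell\sqrt{KL}}\right\}.\tag{1}$$

An efficient algorithm attains this rate (Sec. 3), and no method improves on it, even with two features (Sec. 4.2). Averaging the rollouts loses too much information to attain it (Sec. 4.1). The dependence on $K$ is as follows.

| Setting | Order of the error |
|---|---|
| Averaged rollouts, any $N$ | at least $K^{-1/2}$ |
| Optimal expert, $\ln N\le K$ | $(K\ln^3N)^{-1/2}$ |
| Imperfect expert, $\ln(1/\delta)\le K\le\ln N$ | $(K\ln(1/\delta))^{-1}$ |
| Optimal expert, $K\le\ln N$ | $K^{-2}$ |

## 2 Background and Notations

### 2.1 Inverse Reinforcement Learning

We use the setting of [8]. A finite Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, transitions $P$ and discount factor $\gamma$. Rewards are $\mathcal R_\theta(s)=\theta^\top\phi(s)$, where $\phi(s)\in\mathbb R^p$ is scaled so that $\|\phi(s)\|_1\le1$. We write $v^\pi_\theta$ for the value of a policy $\pi$, $v^*_\theta$ for the optimal value and $P_\pi$ for the transition matrix.

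The expert follows a deterministic policy $\pi_E$ with stationary distribution $\rho_E$. Its feature expectation is

$$\mu^{\pi_E}(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi(S_t)\,\Big|\,S_0=s,A_0=a,\pi_E\Big].$$

The *error* of a reward is the quantity bounded in [8]:

$$\mathcal E(\theta)=\mathbb E_{s\sim\rho_E}[v^*_\theta(s)-v^{\pi_E}_\theta(s)].$$

It is convex and positively homogeneous, being a maximum of linear functions. To exclude trivial rewards, the output must lie in a given set $\Theta\subset[-1,1]^p$, a union of nonempty closed convex sets $\Theta_1,\dots,\Theta_J$. Examples are the simplex ($J=1$) and the sphere $\|\theta\|_\infty=1$ ($J=2p$).

Let $c(t)$ be the least number such that $\rho_E^\top P_{\pi_1}\cdots P_{\pi_t}\le c(t)\rho_E^\top$ for all policies $\pi_1,\dots,\pi_t$. The concentration coefficient [14] is $C_f=(1-\gamma)\sum_t\gamma^tc(t)\ge1$.

Define $\Delta(s,a)=\frac{1-\gamma}2\big(\mu^{\pi_E}(s,a)-\mu^{\pi_E}(s,\pi_E(s))\big)$. The *advantage* of action $a$ over the expert is $\frac2{1-\gamma}\theta^\top\Delta(s,a)$. If $A^\pi_\theta(s)$ is the advantage of $\pi(s)$, subtracting two Bellman equations gives

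$$v^\pi_\theta-v^{\pi_E}_\theta=(I-\gamma P_\pi)^{-1}A^\pi_\theta.\tag{2}$$

We say that the expert has *defect* at most $\delta$ if some $\theta_E\in\Theta$ satisfies

$$\rho_E\{s:\max_a\theta_E^\top\Delta(s,a)>0\}\le\delta.$$

The left side is the classification error of $\theta_E$ in SCIRL, with exact feature expectations and ties resolved in favor of the expert. An optimal expert has defect $0$, in which case $\ell=L$.

### 2.2 Learning from a Bounded Number of Rollouts

States $s_1,\dots,s_N$ are drawn independently from $\rho_E$ and labeled with $a_i=\pi_E(s_i)$. For each $i$ and each action $a$, there are $K$ independent rollouts which start in $s_i$, apply $a$ and then follow the expert. Their discounted feature sums are $X_1(i,a),\dots,X_K(i,a)$. Nothing is assumed about the size of $\mathcal S$.

SCIRL uses the averages $\hat\mu(s_i,a)=\frac1K\sum_rX_r(i,a)$. The estimation term in [8, Th. 1] is then of order

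$$\frac{C_f}{(1-\gamma)^2}\sqrt{\frac{\ln|\mathcal A|}K}.\tag{3}$$

We will use the differences $Z_r(i,a)=\frac{1-\gamma}2(X_r(i,a)-X_r(i,a_i))$. Given $s_i$, they are i.i.d. in $r$, with mean $\Delta(s_i,a)$ and $\ell_1$-norm at most $1$.

## 3 A Chebyshev Perceptron for Inverse Reinforcement Learning

### 3.1 General Algorithm

A perceptron subtracts $\Delta(s,a)$ from $\theta$ whenever $\theta^\top\Delta(s,a)>0$. Rollouts cannot reveal this sign below the scale $K^{-1/2}$. However, the update only has to be right in expectation, and products of independent rollouts give unbiased estimates of polynomials. We therefore want a polynomial which is small on the negative side and rises steeply just after zero.

Let $T_n$ be the Chebyshev polynomial of degree $n$. Fix an integer $n\ge1$ and an odd integer $k\ge1$ with $4nk\le K$, and define

$$\tau(u)=\frac1{2k}\int_0^u\frac{T_k(t)^2}{t^2}\,dt,\qquad q(u)=T_n(1+2\tau(u))-1=\sum_{l=1}^dq_lu^l,$$

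where $d=n(2k-1)$. The inner polynomial $\tau$ is a smoothed sign function. It limits the influence of the states where the expert errs.

Let $m=\lfloor K/(4nk)\rfloor$. For a pair $(i,a)$, form $2d$ disjoint blocks of $m$ vectors $Z_r(i,a)$, with averages $\bar Z_1,\bar Z_1',\dots,\bar Z_d,\bar Z_d'$. Set

$$V_t=\frac{\bar Z_t}{2\big(|\theta^\top\bar Z_t'|+m^{-1/2}\big)},\qquad g_{i,a}(\theta)=V_1\sum_{l=1}^dq_l\prod_{t=2}^l\theta^\top V_t,\qquad G_i(\theta)=\sum_{a\ne a_i}g_{i,a}(\theta).$$

---

**Algorithm 1**: Chebyshev perceptron

---

***Given*** the rollouts and the integers $n,k$, set $M=|\mathcal A|\sqrt K\,30^{nk}$ and $\eta=2M^{-1}\sqrt{p/N}$;

***Compute***, for each $j\le J$ and from any $\theta_1^j\in\Theta_j$, the iterates and the score

$$\theta^j_{i+1}=\Pi_j\big(\theta_i^j-\eta G_i(\theta_i^j)\big),\qquad\hat\Gamma_j=\frac1N\sum_{i=1}^N(\theta_i^j)^\top G_i(\theta_i^j),$$

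where $\Pi_j$ is the Euclidean projection onto $\Theta_j$;

***Output*** $\hat\theta=\frac1N\sum_{i=1}^N\theta_i^{\hat\jmath}$, where $\hat\jmath$ minimizes $\hat\Gamma_j$.

---

Once the coefficients $q_l$ are computed, this takes $O(JNK|\mathcal A|p)$ arithmetic operations and $JN$ projections.

### 3.2 Analysis

Throughout, $c$ denotes a positive universal constant whose value may change between statements.

**Theorem 1.** *If the expert has defect at most $\delta$, the output of Alg. 1 belongs to $\Theta$ and satisfies*

$$\mathbb E\,\mathcal E(\hat\theta)\le\frac c{(1-\gamma)^2}\left[\frac{\ln^2(C_f|\mathcal A|)}{n\sqrt{Knk}}+C_f|\mathcal A|\left(e^{-n/3}+K6^n\delta+30^{nk}\sqrt{\frac{K(p+J)}N}\right)\right].$$

*Proof.* We study the polynomial, then a single update, then the error of a fixed reward, and finally the descent.

*The polynomial.* As $k$ is odd, $|T_k(t)|=|\sin(k\arcsin t)|$ on $[-1,1]$. This is at most $\min\{1,k|t|\}$, and at least $2k|t|/\pi$ when $|t|\le1/k$. Hence $\tau$ is odd, $|\tau'|\le k/2$ on $[-1,1]$, and

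$$\tfrac2{\pi^2}\min\{1,ku\}\le\tau(u)\le1\qquad(0\le u\le1).$$

It follows that $-2\le q\le0$ on $[-1,0]$ and $q\ge0$ on $[0,1]$. Put $h(u)=q(u)/u$. Since $|T_n'|\le n6^n$ on $[-1,3]$, the mean value theorem gives

$$0\le h\le nk6^n\quad\text{on }[-1,1].\tag{4}$$

For $0\le y\le1$, we have $T_n(1+2y)=\cosh(2n\operatorname{arsinh}\sqrt y)$ and $\operatorname{arsinh}\sqrt y\ge0.88\sqrt y$. Therefore

$$q(u)+2\ge\tfrac12\exp\Big(\tfrac34n\sqrt{\min\{1,ku\}}\Big)\qquad(0\le u\le1).\tag{5}$$

Write $\|f\|$ for the sum of the absolute coefficients of a polynomial $f$. This norm is submultiplicative, and the Chebyshev recurrence gives $\|T_k\|\le3^k$. Thus $\|1+2\tau\|\le10^k$ and $\|q\|\le3^n10^{nk}\le30^{nk}$.

*A single update.* Fix $\theta\in\Theta$, a state $s_i=s$ and an action $a\ne a_i$. Put

$$x=\theta^\top\Delta(s,a),\quad Y=\theta^\top\bar Z_1',\quad D=|Y|+m^{-1/2},\quad\psi=\mathbb E\frac1{2D},\quad u=\psi x.$$

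The variable $Y$ has mean $x$ and variance at most $1/m$. By the triangle inequality, $|x|\le D\max\{1,\sqrt m\,|Y-x|\}$, so $\mathbb E[x^2/D^2]\le2$. Independence of the blocks gives

$$\mathbb E(\theta^\top V_t)^2\le\tfrac14(x^2+1/m)\,\mathbb E D^{-2}\le\tfrac34.$$

The $V_t$ are independent with mean $\psi\Delta(s,a)$. In particular $|u|\le1$, and

$$\mathbb E\,g_{i,a}(\theta)=\psi h(u)\Delta(s,a),\qquad\mathbb E\,\theta^\top g_{i,a}(\theta)=q(u).\tag{6}$$

We have $\|V_1\|_1\le\sqrt m/2$. By Eq. (4), we also have $0\le\psi h(u)\le K6^n$. Now average over $s_i$. Minkowski's inequality and the definition of the defect give, respectively,

$$\mathbb E\|G_i(\theta)\|_1^2\le M^2,\qquad\mathbb E\,\theta_E^\top G_i(\theta)\le|\mathcal A|K6^n\delta.\tag{7}$$

*The error of a fixed reward.* Let $\Lambda=\ln(C_f|\mathcal A|)$ and $\epsilon_0=16/(n^2k\sqrt m)$. For $x\ge0$, Jensen's inequality gives

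$$u\ge\frac x{2x+4m^{-1/2}}\ge\min\Big\{\frac14,\frac{x\sqrt m}8\Big\}.$$

By Eq. (5), $q(u)+2\ge\frac12\exp(\min\{n/3,y\})$, where $y=\sqrt{x/\epsilon_0}$. If $y\ge n/3$, then $x\le1\le2e^{-n/3}(q(u)+2)$. Otherwise we use

$$y^2\le2\Lambda^2+2\max\{y-\Lambda,0\}^2\le2\Lambda^2+2e^{y-\Lambda}.$$

In both cases,

$$x\le2\epsilon_0\Lambda^2+\kappa\,(q(u)+2),\qquad\kappa=4\epsilon_0e^{-\Lambda}+2e^{-n/3}\le34.\tag{8}$$

This also holds for $x<0$, because $q(u)+2\ge0$.

Let $\Gamma(\theta)=\mathbb E\,\theta^\top G_i(\theta)$. By Eq. (6), it is the $\rho_E$-average of $\sum_{a\ne\pi_E(s)}q(u)$. Let $\pi$ be optimal for $\theta$. The distribution $(1-\gamma)\rho_E^\top(I-\gamma P_\pi)^{-1}$ is at most $C_f\rho_E^\top$. Insert Eq. (8) into Eq. (2), and bound the nonnegative term $q(u)+2$ by its sum over the non-expert actions. This yields

$$\mathcal E(\theta)\le\frac2{(1-\gamma)^2}\Big[2\epsilon_0\Lambda^2+\kappa C_f\big(2|\mathcal A|+\Gamma(\theta)\big)\Big].\tag{9}$$

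*The descent.* Let $\Gamma_j=\frac1N\sum_i\Gamma(\theta_i^j)$. The iterate $\theta_i^j$ is independent of the $i$-th state and its rollouts, so $\hat\Gamma_j-\Gamma_j$ is an average of martingale differences. By Eq. (7), its second moment is at most $M^2/N$. Hence $\mathbb E\max_j|\hat\Gamma_j-\Gamma_j|\le M\sqrt{J/N}$.

Take $j$ such that $\theta_E\in\Theta_j$. Expanding $\|\theta_i^j-\eta G_i(\theta_i^j)-\theta_E\|_2^2$ and telescoping, as in [22], gives

$$\sum_i(\theta_i^j-\theta_E)^\top G_i(\theta_i^j)\le\frac{2p}\eta+\frac\eta2\sum_i\|G_i(\theta_i^j)\|_2^2.$$

Together with Eq. (7) and the choice of $\hat\jmath$, this shows that

$$\mathbb E\,\Gamma_{\hat\jmath}\le M\frac{2\sqrt p+\sqrt J}{\sqrt N}+|\mathcal A|K6^n\delta.$$

As $\mathcal E$ is convex, Eq. (9) holds for $\hat\theta$ with $\Gamma_{\hat\jmath}$ in place of $\Gamma(\theta)$. Finally, $\kappa C_f|\mathcal A|=4\epsilon_0+2C_f|\mathcal A|e^{-n/3}$, and $m\ge K/(8nk)$ gives $\epsilon_0\le46/(n\sqrt{Knk})$. Since $\Lambda\ge\ln2$, the result follows. □

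There remains to choose $n$ and $k$. We have not tried to optimize the exponent in the next statement.

**Corollary 1.** *Let $C\ge C_f$ and $W=C|\mathcal A|K(p+J)$. If $\min\{N,1/\delta\}\ge W^{100}$, one can output $\hat\theta\in\Theta$ whose expected error is at most $c$ times Eq. (1), with $C$ in place of $C_f$.*

*Proof.* Let $\Lambda=\ln(C|\mathcal A|)$. Every $\theta\in\Theta$ has error at most $2/(1-\gamma)$. As $\ell\sqrt{KL}\le K^2$, this settles the case $K\le100\Lambda$.

Otherwise, run Alg. 1 with $n=\lfloor\ell/16\rfloor$ and the largest odd $k$ such that $nk\le L/16$. Then $n\ge\ell/32$ and $nk\ge L/48$, so the first term of Th. 1 has the required order.

The other terms in the bracket are $O(K^{-2})$. For the last two, use $6^n\delta\le\delta^{1/2}$ and $30^{nk}\le N^{1/4}$. For $C|\mathcal A|e^{-n/3}$, use $e^{-n/3}\le2e^{-\ell/48}$ and the fact that either $\ell=K>100\Lambda$ or $\ell\ge100\ln W$. □

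Consider an optimal expert and a target error $\varepsilon/(1-\gamma)$. The bound (3) asks for $K$ of order $C_f^2\ln|\mathcal A|/((1-\gamma)\varepsilon)^2$. With enough states, Cor. 1 asks only for

$$K\ \text{ of order }\ \frac{\ln(C_f|\mathcal A|)}{\sqrt{(1-\gamma)\varepsilon}}.$$

This saves rollouts per state, not rollouts in total: it uses exponentially many states in $K$. Th. 3 below shows that this cost cannot be avoided.

## 4 Lower Bounds

In this section $p=2$, and a *method* is any map, possibly randomized, from the data to a nonzero vector $\hat\theta$. In all our instances, $\theta_E$ is one of the basis vectors $e_1,e_2$ and $\|\mathcal R_\theta\|_\infty=\|\theta\|_\infty$. We bound the normalized error $\mathcal E(\hat\theta)/\|\hat\theta\|_\infty$, which covers both the simplex and the sphere.

The expert always plays action $0$. We first let the method observe states through their features, and remove this restriction in Sec. 4.3.

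### 4.1 Averaged Rollouts

An average does not tell whether an action was lucky or is reliably a little better. No choice of classifier can repair this.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $K$ and $N$. For every method which uses the rollouts only through the averages $\hat\mu(s_i,a)$, there is an MDP with two actions, an optimal expert and $C_f\le3$ on which*

$$\mathbb E\frac{\mathcal E(\hat\theta)}{\|\hat\theta\|_\infty}\ge\frac\gamma{40(1-\gamma)\sqrt K}.$$

*Proof.* Let $\xi$ be the mean of $K$ independent uniform signs, and let $\omega$ be its law. For $y$ in the support of $\omega$ and $j\in\{1,2\}$, the states are a coin state $s_\circ$, sure states $s_y$ and result states $r_{j,y}$. We set $\phi(r_{j,y})=ye_j$, and $\phi=0$ elsewhere. Define a distribution $\rho$ by

$$\rho(s_\circ)=\tfrac14,\qquad\rho(s_y)=\tfrac14\omega(y),\qquad\rho(r_{j,y})=\tfrac18\omega(y)+\tfrac1{16}\mathbf 1_{\{|y|=1\}}.$$

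There are two instances, indexed by $\sigma\in\{1,2\}$. Action $1$ leads from $s_\circ$ to $r_{\sigma,1}$ or $r_{\sigma,-1}$ with equal probabilities, and from $s_y$ to $r_{3-\sigma,y}$. Every other transition draws the next state from $\rho$. Thus $\rho_E=\rho$.

The features have mean zero under $\rho$. The advantage of action $1$ in $s_y$ is therefore $\gamma y\theta_{3-\sigma}$, and all other advantages vanish. So the expert is optimal for $e_\sigma$.

Start from $\rho$ and apply any sequence of policies. Coin and sure states are entered only through a draw from $\rho$, so their probabilities never exceed their $\rho$-mass. A result state then has at most three times its $\rho$-mass. Hence $C_f\le3$.

Consider the policy which plays $1$ exactly in the states $s_y$ with $y\theta_{3-\sigma}>0$. At each step it draws from $\rho$ with probability at least $3/4$, so it is in $s_y$ with probability at least $3\omega(y)/16$. Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge(3K)^{-1/2}$. By Eq. (2),

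$$\mathcal E(\theta)\ge\frac{3\gamma\,|\theta_{3-\sigma}|\,\mathbb E|\xi|}{32(1-\gamma)}\ge\frac{\gamma\,|\theta_{3-\sigma}|}{19(1-\gamma)\sqrt K}.$$

Condition on $s_i$ being a coin state or a sure state. In both instances, $\hat\mu(s_i,1)$ is distributed as $\gamma\xi e_j$, with $j$ uniform, plus an independent remainder whose law does not depend on $\sigma$. The average $\hat\mu(s_i,0)$ is independent of it and has the same law in both instances. Data from result states do not involve $\sigma$ either.

So $\hat\theta$ has the same law in both instances. Averaging over $\sigma$ and using $|\hat\theta_1|+|\hat\theta_2|\ge\|\hat\theta\|_\infty$ gives the claim, with $38$ in place of $40$. □

### 4.2 Arbitrary Use of the Rollouts

We need two distributions of advantages with the same moments. One is almost never positive, and the other has a positive atom.

**Lemma 1.** *Let $d\ge1$ be an integer, $\delta_0\in[0,1)$, $\ell'=\min\{d,\ln(1/\delta_0)\}$ and $0<\lambda\le\ell'$. Put $x_0=\lambda^2/(9d\ell')$. There are finitely supported distributions $\alpha,\beta$ on $[-1,1]$, with equal moments up to order $d$, such that $\alpha((0,1])\le\delta_0$ and $\beta(\{x_0\})\ge e^{-\lambda}$.*

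*Proof.* Let $f$ be a real polynomial of degree at most $d$, with $|f|\le1$ on $[-1,0]$ and $\delta_0|f|\le1$ on $[0,1]$. We first show that $|f(x_0)|\le e^\lambda$.

If $\ell'=d$, the extremal property of Chebyshev polynomials gives $|f(x_0)|\le T_d(1+2x_0)\le e^{2d\sqrt{x_0}}\le e^\lambda$.

Otherwise $|f|\le e^{\ell'}$ on $[-1,1]$. Bernstein's lemma [16] then gives $|f(\sin\zeta)|\le e^{\ell'+d|\operatorname{Im}\zeta|}$ for all complex $\zeta$. As $|\sin\zeta|\ge|\operatorname{Im}\zeta|$, we have $|f|\le e^{2\ell'}$ on the disc of radius $r=\ell'/d<1$ around $0$.

Slit this disc along $[-r,0]$. The subharmonic function $\ln|f|$ is at most $0$ on the slit and at most $2\ell'$ on the circle. The bounded harmonic function $\frac4\pi\operatorname{Re}\arctan\sqrt{z/r}$ equals $0$ on the slit and $1$ on the circle, their common point excepted. The maximum principle gives

$$\ln|f(x_0)|\le\tfrac8\pi\ell'\sqrt{x_0/r}\le\lambda.$$

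Now let $\mathbf m(x)=(1,x,\dots,x^d)$. Consider the compact convex hull of the vectors $\pm\mathbf m(x)$ for $x\in[-1,0]$ and $\pm\delta_0\mathbf m(x)$ for $x\in[0,1]$. It contains $e^{-\lambda}\mathbf m(x_0)$, since a separating linear form would be a polynomial contradicting the bound just proved.

Hence some finitely supported signed measure has the same moments as a mass $e^{-\lambda}$ at $x_0$. Its total variation is at most $1$, of which at most $\delta_0$ lies in $(0,1]$. Take its positive part for $\alpha$. Take its negative part plus the mass $e^{-\lambda}$ at $x_0$ for $\beta$. These have equal moments, and in particular equal masses, at most $1$. Complete both to probability distributions with an atom at $0$. □

**Theorem 3.** *Let $\gamma\in[1/2,1)$, $|\mathcal A|\ge2$, $C\ge128$, $K\ge1$ and $\min\{N,1/\delta\}\ge C|\mathcal A|$. For every method, even one which sees the whole feature sequence of each rollout, there is an MDP with $C_f\le C$ and an expert of defect at most $\delta$ on which*

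$$\mathbb E\frac{\mathcal E(\hat\theta)}{\|\hat\theta\|_\infty}\ge\frac c{1-\gamma}\min\left\{1,\frac{\ln^2(C|\mathcal A|)}{(1-\gamma)\,\ell\sqrt{KL}}\right\}.$$

*Proof.* We build two MDPs which the data cannot separate and for which no single reward is good.

*Parameters.* Let $\Lambda=\ln(C|\mathcal A|)$. Apply Lemma 1 with

$$d=\min\{K,\lceil\ln(N|\mathcal A|)\rceil\},\qquad\delta_0=\delta/|\mathcal A|,\qquad\lambda=\min\{\ell',\Lambda/8\}.$$

Rescale $\alpha$ and $\beta$ to $[-w,w]$, where $w=\frac14\sqrt{d/K}$. The atom of $\beta$ moves to $\epsilon=\lambda^2/(36\ell'\sqrt{Kd})$.

The assumptions give $d\le3L$ and $\ell'\le3\ell$. If $\lambda<\Lambda/8$, they force $\lambda=\ell'=d=K$, and then $\epsilon=1/36$. In all cases,

$$\epsilon\ge c\min\{1,\Lambda^2/(\ell\sqrt{KL})\}.\tag{10}$$

*The two instances.* For $\sigma\in\{1,2\}$, an *offer* is a random vector of one of four equally likely types:

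- $xe_\sigma$ with $x\sim\alpha$;
- $xe_{3-\sigma}$ with $x\sim\beta$;
- $-\epsilon e_1$;
- $-\epsilon e_2$.

A *menu* $z=(z_a)_{a\ne0}$ consists of independent offers. Let $\nu$ be its law, and let $F$ be the event that it contains $\epsilon e_{3-\sigma}$. Let $B=\{\pm e_1,\pm e_2\}$. For $\|y\|_\infty\le1$, let $Q_y(b)=\frac14(1+y^\top b)$, a distribution on $B$ with mean $y/2$.

The states are a hub $s_\circ$, the menus in the support of $\nu$, and, for each $b\in B$, a committed state $c_b$ and an outcome state $o_b$. We set $\phi(o_b)=b$, and $\phi=0$ elsewhere. Outside the outcome states, an action first selects a *target*:

- In the hub, action $0$ draws a menu from $\nu$. Other actions draw it from $\nu(\cdot\mid F)$.
- In a menu, action $0$ selects the hub. An action $a$ with $z_a=xb$, where $x\ge0$ and $b\in B$, selects $c_b$ with probability $x$ and the hub otherwise.
- In $c_b$, every action selects $c_b$.

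With probability $\gamma$, the next state is the target. Otherwise it is an outcome state, drawn from $Q_b$ if the target is $c_b$ and from $Q_0$ if not. An outcome state repeats with probability $\gamma$. When it does not, it leads to the hub with probability $1/2$ and to each $c_b$ with probability $1/8$.

*Concentration.* The balance equations give

$$\rho_E(o_b)=\tfrac18,\quad\rho_E(c_b)=\tfrac1{16},\quad\rho_E(s_\circ)=\frac1{4(1+\gamma)},\quad\rho_E(z)=\frac{\gamma\,\nu(z)}{4(1+\gamma)}.$$

As $C|\mathcal A|\ge256$, we have $e^{-\lambda}\ge(C|\mathcal A|)^{-1/8}\ge128/(C|\mathcal A|)$. Hence

$$\nu(F)\ge1-\exp\big(-(|\mathcal A|-1)e^{-\lambda}/4\big)\ge1-e^{-16/C}\ge8/C.$$

Every transition thus satisfies $P(s'|s,a)\le\max\{16,8/\nu(F)\}\rho_E(s')\le C\rho_E(s')$. So $C_f\le C$.

*Values.* The Bellman equation of the expert is solved by

$$v_\theta^{\pi_E}(o_b)=\frac{\theta^\top b}{1-\gamma^2},\qquad v_\theta^{\pi_E}(c_b)=\bar v\,\theta^\top b,\qquad\bar v=\frac\gamma{2(1+\gamma)^2(1-\gamma)}\ge\frac1{9(1-\gamma)},$$

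with value zero in the hub and in the menus. The advantage of action $a\ne0$ in menu $z$ is $\bar v\,\theta^\top z_a$, and all other advantages vanish. For $\theta_E=e_\sigma$, a positive advantage requires a positive draw from $\alpha$. The defect is therefore at most $|\mathcal A|\delta_0=\delta$.

*The cost of a wrong reward.* Let $\|\theta\|_\infty=1$, and choose $b(\theta)\in B$ with $\theta^\top b(\theta)=1$ by a fixed rule. Suppose that $b=b(\theta)\ne e_\sigma$. Some hub action draws a menu containing $\epsilon b$ with probability at least $1/4$: action $1$ if $b=e_{3-\sigma}$, and action $0$ otherwise.

Let $\pi$ play this action in the hub, take the offer $\epsilon b$ whenever it is present, and play $0$ elsewhere. By Eq. (2), $\tilde v=v^\pi_\theta-v^{\pi_E}_\theta$ is nonnegative. Following two steps from the hub gives

$$\tilde v(s_\circ)\ge\tfrac14\gamma^2\bar v\epsilon+\gamma^4(1-\epsilon)\tilde v(s_\circ).$$

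Since $1-\gamma^4(1-\epsilon)\le4(1-\gamma)+\epsilon$ and $\rho_E(s_\circ)\ge1/8$, we obtain

$$\mathcal E(\theta)\ge\frac{\bar v\epsilon}{128\,(4(1-\gamma)+\epsilon)}\ge\frac c{1-\gamma}\min\Big\{1,\frac\epsilon{1-\gamma}\Big\}.\tag{11}$$

*Indistinguishability.* A rollout from $(z,a)$, with $a\ne0$, shows null features for a geometric time, followed by an independent first outcome of law $Q_{z_a}$. Under the expert all menus behave alike. So, given these first outcomes, the law of the remaining data does not depend on $\sigma$. Neither does the probability that $s_i$ is a menu.

For an offer $xe_j$, the $K$ first outcomes $b_1,\dots,b_K$ have density

$$\sum_{I\subset\{1,\dots,K\}}x^{|I|}\prod_{r\in I}e_j^\top b_r$$

with respect to $Q_0^{\otimes K}$. The products are orthogonal, with squared norms $2^{-|I|}$. Let $t$ be the total variation distance between the mixtures over $x\sim\alpha$ and over $x\sim\beta$. Moments up to order $d$ cancel, so Cauchy–Schwarz gives

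$$t^2\le\sum_{l>d}\binom Kl\Big(\frac{w^2}2\Big)^l\le\sum_{l>d}\Big(\frac e{32}\Big)^l\le\frac{e^{-2d}}9.$$

If $d=K$, the first sum is empty and $t=0$. Otherwise $e^{-d}\le1/(N|\mathcal A|)$.

There are at most $N|\mathcal A|$ independent offers, so the two laws of the data are within total variation $1/3$. For at least one $\sigma$, the event $b(\hat\theta/\|\hat\theta\|_\infty)\ne e_\sigma$ then has probability at least $1/3$. Eqs. (10) and (11) conclude the proof. □

Cor. 1 and Th. 3 together establish Eq. (1). The dependence on $\delta$ does not come from a lack of good rewards. By Eq. (2), $\mathcal E(\theta_E)\le2C_f\delta/(1-\gamma)^2$, which is negligible under the assumptions of Cor. 1. Rare mistakes of the expert make the good reward harder to identify.

### 4.3 Observed States

Both theorems still hold if the method sees the names of the demonstrated states. In Th. 3, it may also see the names of the first $T$ states of each rollout, for any fixed $T$.

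To see this, replace each state with many copies, and let each transition pick a copy uniformly. The values, the defect and the bounds on $C_f$ are unchanged. Then permute the names uniformly among states with equal features. In each construction, the two instances have equally many states with each feature vector.

As the number of copies grows, the probability of drawing some copy twice among the named states tends to zero. Outside this event, the names are uniform among distinct names with the observed features, whatever $\sigma$ is. The total variation between the instances thus increases by an arbitrarily small amount, which the constants absorb. Finally, some fixed permutation is at least as bad as the average one.

## 5 Related Works

The error criterion and the rollout protocol come from [8]. In econometrics, forward simulation is similarly combined with optimality inequalities [2]. Later finite-sample analyses of IRL depend on the number of states [10, 13], assume linear dynamics [11], or model the expert as entropy-regularized [17, 19]. To our knowledge, none determines what can be learned when $K$ is bounded and the state space is arbitrary.

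Our problem has the nested form studied in conditional stochastic optimization. There, inner averages have a bias of order $K^{-1/2}$ for Lipschitz losses [5]. Extrapolation reduces the bias when the loss is smooth [4], which the positive part of an advantage is not. Multiplying independent samples to remove a bias goes back, in reinforcement learning, to double sampling [1].

Unbiased estimation of polynomials, paired with moment-matching lower bounds, is the method of [12, 3]. Positivity testing is treated, up to logarithmic factors, in [6], and tolerance to an imprecise null hypothesis in [7]. The growth of Chebyshev polynomials just outside an interval is exploited in [9, 21]. We borrow these ideas.

The closest statistical problem is learning the distribution of the biases of $N$ coins, each tossed $K$ times. The optimal Wasserstein error is of order $1/K$ when $K\lesssim\ln N$ [18], and $1/\sqrt{K\ln N}$ for a range of larger $K$ [20]. Both equal $1/\sqrt{KL}$. Eq. (1) gains a further factor $\ell$, because the expert keeps almost all advantages on one side of zero.

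## 6 Conclusion

Many demonstrated states can partly make up for few rollouts. Averaging leaves a worst-case error of order at least $K^{-1/2}$. Multiplying rollouts lowers it to $K^{-2}$ for an optimal expert, with only a logarithmic dependence on $C_f$, and no method does better.

The matching bounds require $N$ and $1/\delta$ to exceed a large polynomial. The exact rate below this threshold remains open. As in the analysis of SCIRL, our criterion is the near-optimality of the expert for the learned reward. How that reward's optimal policy performs under the true reward is a separate question.
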